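# Tight Guarantees for Budget Pacing with Uniform or High-Utilisation Demand Forecasts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Budget management systems often forecast a pacing coefficient and a budget utilisation for each campaign. For scores in $[\Pi,1]$, Moor et al. show that primal-dual pacing can use such a forecast and keep its guarantee of $1/(2\ln(1+2/\Pi))$. They require that $\Pi\ge0.064$ and that the algorithm itself reaches the anticipated utilisation. We ask how much a forecast can add to the guarantee. We call a forecast *supported* if the demand at the anticipated coefficients covers the anticipated utilisation, which is a property of the input alone.

For supported forecasts that are the same for all campaigns, we determine the optimal competitive ratio for every $\Pi$, coefficient and utilisation. A randomised integral algorithm attains it for all budgets, and no algorithm does better as the number of campaigns grows. For any positive utilisation it exceeds the optimal forecast-free ratio of Ma and Simchi-Levi.

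For campaign-specific forecasts of sufficiently high utilisation, we determine the optimal fractional ratio in every market. We also find its trade-off with robustness to wrong forecasts, up to a factor $1-O(\ln^{-2}(1/\Pi))$. The trade-off is exact when the coefficients are balanced and the required robustness is not too close to its maximum.

## 1 INTRODUCTION

A platform that serves sponsored campaigns must decide whether to spend budget on the current user or save it for a better one. Primal-dual pacing does this by subtracting from each score a price that rises as the budget is spent. Without a forecast, the price must start low, so the guarantee deteriorates as the range of scores widens.

Moor et al. [1] reshape the pacing curve around an anticipated utilisation. Let $\theta=1/\Pi$ and $A=\ln(1+2\theta)$. Their main result [1, Statement 3] is that the reshaped curve retains the guarantee $1/(2A)$ of their forecast-free algorithm. It assumes that $\Pi\ge0.064$ and that the forecast is *compatible*, meaning that the algorithm spends at least the anticipated amounts.

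A stronger benchmark is already known. Ma and Simchi-Levi [2] showed that the optimal ratio without any forecast is the root $F$ of

$$\ln\frac1{1-F}+F\ln\theta=1,\tag{1}$$

and $F>1/(2A)$ for every $\Pi$. A forecast therefore improves the worst case only if it takes us beyond $F$.

Compatibility is awkward for identifying the best possible gain, because an algorithm can make a forecast incompatible by refusing to spend. We therefore work mainly with *supported* forecasts, whose definition does not involve the algorithm. Our contributions are as follows.

- **Uniform forecasts.** We find the optimal ratio $c^*$ for supported forecasts with a common coefficient $\lambda$ and utilisation $g$ (Statement 1). For $g>0$ it exceeds $F$. For fixed $g>0$ and $\lambda/\theta$ it stays bounded away from zero as $\Pi\to0$. For every $\Pi$, we can exceed $F$ on supported inputs and keep $1/(2A)$ on all inputs (Statement 2).
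- **Campaign-specific forecasts.** We bound the consistency-robustness trade-off in every market (Statement 3). For high anticipated utilisation, fractional algorithms match the bound at zero robustness and nearly match it elsewhere. Under an explicit balance condition they match it exactly (Statements 4 and 5).
- **Compatible forecasts.** Suppose that $\Pi\le1/4$ and that all anticipated utilisations are at least $g\ge1/(1+\ln\theta)$. Our fractional algorithm earns a fraction $1/(2A)$ of the optimum on every input. Whenever the forecast is compatible with it, it earns more than $\max\{F,\,g-\frac12\}$ (Statement 5(c)).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithms and results, Section 5 evaluates the bounds numerically, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2 RELATED WORK

**Approximation Algorithms.** For one budget, the optimal fractional ratio is $1/(1+\ln\theta)$ [4]. The increasing-value inputs behind this bound go back to one-way trading [5]. Several budgets are treated in [2, 6]. Our first algorithm adds a reserve to the Multi-price Ranking algorithm of [2]. Its analysis uses the randomised primal-dual method of [8], and our hard input extends those of [2, 7] with an initial stage that supports the forecast.

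**Lower Bounds on Demand.** Buchbinder et al. [3] obtain the ratio $1-(1-g)e^{g-1}$ for AdWords when their algorithm spends a fraction $g$ of every budget. Their idea of collecting dual credit early, on spending that is known to come, underlies both [1] and our reserve. In AdWords the value per unit of budget is constant, and our formula reduces to theirs at $\theta=1$. Lan et al. [9] find optimal booking limits for a single resource given bounds on demand. Manshadi et al. [10] study matching in which part of the traffic targets a single resource. We treat many campaigns with scores that depend on both the user and the campaign.

**Algorithms with Predictions.** We use consistency and robustness in the sense of [11]. Optimal or near-optimal trade-offs are known for single-resource problems [12–14]. From that work we borrow the flat price segment at the predicted value, and the mixing of a trusting algorithm with a robust one. For many resources, [15–17] take a suggested allocation as advice. They assume free disposal or a fixed value per unit of each budget, and we assume neither.

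## 3 FORMAL MODEL & PRELIMINARIES

There are $M$ campaigns with positive integer budgets $B_j$, and each impression costs one unit. Users $i=1,\dots,N$ arrive one at a time, chosen by an oblivious adversary. Each user reveals a score $v_{ij}$ for every campaign.

We divide all scores by $\Pi$, so that $v_{ij}\in\{0\}\cup[1,\theta]$. A zero score means that the campaign is not a candidate for that user; our hard inputs use such scores. The algorithm knows $\theta$ and the budgets. We write $L=\ln\theta$ and $x^+=\max\{x,0\}$.

### 3.1 Offline Setting: Optimal Allocation

The benchmark is

$$\mathrm{OPT}=\max\Big\{\sum_{i,j}v_{ij}a_{ij}\ :\ \sum_i a_{ij}\le B_j,\ \ \sum_j a_{ij}\le1,\ \ a\ge0\Big\}.$$

We use weak duality for this programme in the following form.

**Lemma 1.** *If $\gamma_i,\Lambda_j\ge0$ and $\gamma_i+\Lambda_j\ge c\,v_{ij}$ for all $i,j$, then $\sum_i\gamma_i+\sum_jB_j\Lambda_j\ge c\,\mathrm{OPT}$.*

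### 3.2 Online Setting: Forecasts

An online algorithm irrevocably chooses the amounts $a_{ij}$ when user $i$ arrives. It is *integral* if $a_{ij}\in\{0,1\}$, and *fractional* if any feasible amounts are allowed. We write $\mathrm{ALG}$ for its value and $Q_j=\sum_i a_{ij}$ for the spending of campaign $j$.

A *forecast* gives each campaign a pacing coefficient $\tilde\lambda_j\in[1,\theta]$ and a utilisation $\tilde g_j\in[0,1]$. The *first choice* of user $i$ is the campaign maximising $v_{ij}-\tilde\lambda_j$, provided this maximum is non-negative. Ties go to the campaign that has been a first choice least often so far, and then to the lowest index. Let $D_j$ be the number of users whose first choice is $j$.

**Definition 1.** *The forecast is **supported** by the input if $D_j\ge\tilde g_jB_j$ for all $j$. As in [1], it is **compatible** with a run of an algorithm if $Q_j\ge\tilde g_jB_j$ for all $j$.*

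Support can be checked by replaying a log at fixed coefficients, so it involves no feedback from the pacing algorithm.

**Definition 2.** *An algorithm is **$r$-robust** if $\mathbb E[\mathrm{ALG}]\ge r\,\mathrm{OPT}$ on every input. It is **$c$-consistent** if $\mathbb E[\mathrm{ALG}]\ge c\,\mathrm{OPT}$ on every input that supports the forecast.*

## 4 OPTIMAL USE OF FORECASTS IN PRIMAL-DUAL PACING

### 4.1 Reserved Pacing for Uniform Forecasts

Let $\tilde\lambda_j=\lambda$ and $\tilde g_j=g$ for all $j$. For $0<c<1$ and $0\le b\le c\theta$, define

$$W(c,b)=\int_b^{c\theta}\frac{dy}{\max\{1-c+y,\ y/c\}}=\begin{cases}\ln\frac1{1-c+b}+cL,& b\le c,\\[2pt] c\ln\frac{c\theta}{b},& b\ge c.\end{cases}$$

This is the share of budget that our pacing curve needs to reach the price $\theta$ when it starts with dual credit $b$.

Put $c_1=1/(1+\ln(\theta/\lambda))$. If $g\ge c_1$, let $c^*=c_1$. Otherwise, let $c^*$ be the unique root in $(g,1)$ of

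$$g+W\Big(c,\ \frac{g\lambda(1-c)}{1-g}\Big)=1.\tag{2}$$

> **Algorithm 1: Reserved Pacing**
>
> **Data:** $c=c^*$, $\rho=\min\{g,c\}$ and $b=\rho\lambda(1-c)/(1-\rho)$. The curve $\varphi=\Phi'$ on $[0,1-\rho]$ solves
> $$\Phi(0)=0,\qquad \Phi'=\max\{1-c+b+\Phi,\ (b+\Phi)/c\}.$$
> If $\rho=1$, neither $b$ nor the curve is needed.
>
> 1. Split budget $j$ into units $(j,1),\dots,(j,B_j)$. Independently *reserve* unit $(j,n)$ with probability $\min\{1,(\rho B_j-n+1)^+\}$.
> 2. Give each unreserved unit the price $\varphi(U)$, with an independent $U$ uniform on $[0,1-\rho]$.
> 3. If an arriving user is the $n$-th with first choice $j$, and $(j,n)$ is a reserved unit, allocate that unit.
> 4. Otherwise, allocate the unsold unreserved unit with the largest score minus price, if that difference is positive. Break ties in a fixed order.

**Statement 1.** *Let $1\le\lambda\le\theta$ and $g\in[0,1]$ define a uniform forecast.*

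*(a) Algorithm 1 is $c^*$-consistent for all budgets and any number of campaigns.*

*(b) Let all budgets equal $B$, where $gB$ is an integer. As $M\to\infty$, no algorithm has consistency above $c^*+o(1)$, even if it is randomised and fractional.*

*Proof.* See Appendix A.1. □

At $g=0$, Equation (2) is Equation (1). At $\theta=1$, we get $c^*=1-(1-g)e^{g-1}$. Increasing $g$ beyond $c_1$ brings no further gain.

**Statement 2.** *For a uniform forecast with $g>0$, we have $c^*>F$ and $c^*\ge\min\{g,c_1\}$. For each $r\in[0,F)$, some randomised integral algorithm is $r$-robust and has consistency $r+(1-r/F)c^*>F$. The choice $r=1/(2A)$ is allowed for every $\Pi$.*

*Proof.* See Appendix A.2. □

### 4.2 Limits for Campaign-Specific Forecasts

Now fix arbitrary budgets and an arbitrary forecast. Define

$$f(q)=q\Big[1-r\ln q-c-c\ln\frac\theta q\Big],\qquad c_0=\min_{\tilde\lambda_j\le q_j\le\theta}\ \frac{\sum_jB_jq_j}{\sum_jB_jq_j\,(1+\ln(\theta/q_j))}.$$

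**Statement 3.** *If a possibly randomised and fractional algorithm is $r$-robust and $c$-consistent, then $\sum_jB_jf(q_j)\ge0$ for all choices of $q_j\in[\tilde\lambda_j,\theta]$. In particular, $r\le1/(1+L)$ and*

$$c\le c(r):=r+\big(1-r(1+L)\big)c_0.$$

*Proof.* See Appendix A.3. □

### 4.3 Pooled Pacing

To meet this bound, an algorithm can spend no more on low scores than isolated campaigns would need to. Competition for users forces some campaigns to spend more than that. We therefore let campaigns share their allowance for cheap impressions through nested pools.

Fix $0\le r<1/2$ and put

$$\kappa=\frac r{1-2r},\qquad \mu=\frac{1-2r}{1-r},\qquad h=\frac r\mu.$$

Choose $c\in(0,1]$ with $c\ge\kappa$, and prices $q_j\in[\tilde\lambda_j,\theta]$. Order the campaigns so that $q_1\ge\dots\ge q_M$. Define

$$K_j=1-c\ln\frac\theta{q_j},\qquad G_j=\frac{K_j+r-r\ln q_j}{1-r}.$$

We require that $q_j=\tilde\lambda_j$ whenever $K_j>0$, and that

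$$K_j\ge\kappa+r\ln q_j\quad\text{for all }j.\tag{3}$$

Each campaign records its spending, as a share of $B_j$, in four accounts $x_j,y_j,m_j,z_j$ that start at zero. It is *open* while $x_j+y_j+m_j<K_j$, and *closed* afterwards. It posts two prices:

- The *high price* is $\psi_j=q_je^{z_j/c}$. Spending at this price goes to $m_j$ while $j$ is open, and to $z_j$ afterwards.
- The *low price* $\chi_j$ is $e^{y_j/r}$ while $j$ is open and $y_j<r\ln q_j$. Such spending goes to $y_j$. At all other times $\chi_j=\psi_j$, and spending is recorded as at the high price.

Neither price ever decreases. To *pour* mass $t$ of a user at given prices is to allocate at most $t$ in total so as to maximise value minus payments, with prices rising as the mass is allocated. Among maximisers, we give as much as possible to the user's first choice.

> **Algorithm 2: Pooled Pacing**
>
> For each arriving user $i$:
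>
> 1. Pour mass $1-r$ at the high prices.
> 2. Offer the unallocated part of that mass to the campaigns with $v_{ij}>0$, in decreasing order of index, recording it in $x_j$. Each campaign takes as much as it can while it is open, subject to $x_j\le h$ and
> $$\sum_{k\le n}B_kx_k\le r\sum_{k\le n}B_k\quad\text{for all }n.\tag{4}$$
> 3. Pour mass $r$ at the low prices.

The allocation is feasible: $\psi_j$ never exceeds $\theta$, so $z_j\le1-K_j$.

**Statement 4.** *For parameters as above, on every input Algorithm 2 satisfies $\mathrm{ALG}\ge r\,\mathrm{OPT}$ and*

$$\mathrm{ALG}\ge c\,\mathrm{OPT}+\sum_jB_jf(q_j)-\sum_jq_j\big(\min\{K_jB_j-Q_j,\ G_jB_j-D_j\}\big)^+.\tag{5}$$

*Proof.* See Appendix A.4. □

A campaign contributes to the error term only if both its spending and its demand fall short. Its contribution is then linear in the shortfall.

**Statement 5.** *The following hold for fractional algorithms.*

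*(a) **Any market.** Suppose that $\tilde g_j\ge1-c_0\ln(\theta/\tilde\lambda_j)$ for all $j$. Then the optimal consistency is exactly $c_0$. Moreover, for each $r\le1/(1+L)$, some algorithm is $\beta r$-robust and $\beta c(r)$-consistent, where $\beta=F(1+L)=1-O(L^{-2})$.*

*(b) **Exact trade-off.** Let $\bar\lambda$ be the geometric mean of the $\tilde\lambda_j$ with weights $B_j\tilde\lambda_j$. For $0<r<1/2$, put $q_j=\tilde\lambda_j$ and*

$$c=\frac{1-r\ln\bar\lambda}{1+\ln(\theta/\bar\lambda)}.$$

*Suppose that (3) holds and that $\tilde g_j\ge G_j$ for all $j$. Then Algorithm 2 is $r$-robust and $c$-consistent, and no $r$-robust algorithm has larger consistency. Both conditions hold if the coefficients are equal, all $\tilde g_j=1$, $\theta\ge e^2$ and $r\le1/(L+3)$.*

*(c) **Compatible forecasts.** Suppose that only utilisations are given, with $g=\min_j\tilde g_j\ge1/(1+L)$, and let $r\le1/(L+3)$. For a suitable common coefficient, Algorithm 2 is $r$-robust and earns at least*

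$$\max\Big\{g-rL,\ \frac1{1+L}\Big\}\cdot\mathrm{OPT}$$

*whenever the forecast is compatible with its run. If $\theta\ge4$ we may take $r=1/(2A)$, and the factor then exceeds $\max\{F,\,g-\frac12\}$.*

*Proof.* See Appendix A.5. □

In part (b), Condition (3) is the balance condition $(c-r)\ln(\bar\lambda/\tilde\lambda_j)\le c-\kappa$. As $r\to0$, it asks that no coefficient be below $\bar\lambda/e$.

**Integral allocations.** Let $B=\min_jB_j$ and $\varepsilon=B^{-1/3}$. Simulate Algorithm 2. Independently for each user $i$, select at most one campaign, choosing $j$ with probability $(1-\varepsilon)a_{ij}$, and allocate it if its budget remains. By Chebyshev's inequality, earlier selections have exhausted budget $j$ with probability at most $1/(\varepsilon^2B_j)\le\varepsilon$. The expected value is therefore at least $1-2B^{-1/3}$ times the fractional value.

## 5 EVALUATION

Table 1 evaluates the bounds for a common coefficient equal to a quarter of the largest score, $\lambda=\theta/4$. The entries are values of the formulas; we ran no experiments.

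| Guarantee | $\Pi=0.064$ | $\Pi=0.001$ |
|---|---|---|
| $1/(2A)$ [1] | 0.144 | 0.066 |
| Optimum without a forecast, $F$ [2] | 0.256 | 0.125 |
| Optimal consistency, $g=0.1$ | 0.319 | 0.319 |
| Optimal consistency, $g=0.25$ | 0.378 | 0.378 |
| Optimal consistency, $g\ge0.42$ | 0.419 | 0.419 |
| Optimal fractional consistency, $g=1$, at robustness $1/(2A)$ | 0.337 | 0.267 |

**Table 1:** Guaranteed fractions of OPT. At $\Pi=0.001$, the first row applies only to the forecast-free algorithm of [1].

## 6 CONCLUSIONS

We found the optimal guarantee for supported uniform forecasts, and the optimal fractional guarantee for campaign-specific forecasts of high utilisation. For the latter we also found the exact cost of robustness under Condition (3).

Three cases remain open:

- the optimal ratio for campaign-specific forecasts of low utilisation;
- the exact trade-off with robustness at low utilisation;
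- the exact trade-off when (3) fails, where Statement 5(a) leaves a factor $1-O(L^{-2})$.

## A APPENDIX

A user is *exclusive* to a campaign if all its other scores are zero. The hard inputs below can be padded with all-zero users, so knowing $N$ does not help the algorithm.

### A.1 Proof of Statement 1

**The root is well defined.** Let $g<c_1$ and $b(c)=g\lambda(1-c)/(1-g)$. On $(g,1)$, the function $b(c)$ is non-increasing and smaller than $c\lambda$. Also, $W$ is continuous, strictly increasing in $c$ and decreasing in $b$. So the left side of (2) is strictly increasing. It tends to $g/c_1<1$ as $c\downarrow g$, and to infinity as $c\uparrow1$.

**Part (a).** If $\rho=1$, then $g=1$ and $\lambda=\theta$. Every unit then earns $\theta$, which is optimal. Assume from now on that $\rho<1$.

In both cases of the definition of $c^*$, we have $\rho+W(c,b)=1$. (When $g\ge c_1$, we have $\rho=c$ and $b=c\lambda$.) Hence $b+\Phi(1-\rho)=c\theta$ and $\varphi(1-\rho)=\theta$. Moreover, for all $u\in[0,1-\rho]$ and $v\ge1$,

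$$b+\Phi(u)+(v-\varphi(u))^+\ge cv.\tag{6}$$

Indeed, if $b+\Phi(u)\le c$, the left side is at least $v-1+c\ge cv$. Otherwise it equals $c\varphi(u)+(v-\varphi(u))^+\ge cv$.

Give each reserved unit the nominal price $b/\rho$, which is at most $\lambda$. Split the value of every allocation into the price, paid to the campaign, and the user's surplus $\gamma_i\ge0$. Unallocated users have $\gamma_i=0$. Let $B_k\Lambda_k$ be the revenue of campaign $k$. By Lemma 1, it suffices to show that $\mathbb E[\gamma_i+\Lambda_k]\ge cv$ whenever $v=v_{ik}\ge1$. Fix such a pair and put $t=cv-b$.

*Reserved units.* Support gives $D_k\ge\lceil\rho B_k\rceil$, so every reserved unit of $k$ is sold. These units contribute $b$ to $\mathbb E[\Lambda_k]$. If user $i$ receives a reserved unit of its first choice $j$, then $v_{ij}\ge\max\{v,\lambda\}$. Therefore

$$\gamma_i+b=v_{ij}-(1-c)\lambda\ge cv_{ij}\ge cv,\quad\text{that is,}\quad\gamma_i\ge t.\tag{7}$$

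*Unreserved units.* Fix a unit $e$ of $k$, with reservation probability $p_e$, and condition on the randomness of all other units. In the *reference run*, $e$ is unreserved and has infinite price. Let $\eta\ge0$ be the surplus of $i$ in that run.

We claim that $\gamma_i\ge\min\{\eta,t\}$ whatever the randomness of $e$. Compared with the reference run, Step 4 of the actual run has either one extra unit or at most one user fewer. By induction over arrivals, every finitely priced unreserved unit that is unsold in the reference run is also unsold in the actual run. For the inductive step, if a user takes such a unit in the actual run, it is also that user's best option in the smaller reference set. So if $i$ reaches Step 4 in the actual run, it does so in the reference run too, and $\gamma_i\ge\eta$. Otherwise (7) applies. This proves the claim.

Suppose that $\eta<t$. By (7), user $i$ reaches Step 4 in the reference run. If $e$ is unreserved with a price below $v-\eta$, then $e$ is sold. Otherwise the two runs would agree until $i$ arrives, and $i$ would take $e$.

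Let $u$ be the least point with $\varphi(u)\ge v-\eta$. It exists because $\varphi(1-\rho)=\theta$. By (6), $\Phi(u)\ge t-\eta$. The conditional expected Step 4 revenue of $e$ is therefore at least

$$\frac{1-p_e}{1-\rho}\,\Phi(u)\ \ge\ \frac{1-p_e}{1-\rho}\big(t-\min\{\eta,t\}\big).$$

The right side is also a valid lower bound when $\eta\ge t$, since it is then zero.

Taking expectations and using the claim, $e$ earns at least $(1-p_e)(t-\mathbb E\gamma_i)/(1-\rho)$ in Step 4. Since $\sum_e(1-p_e)=(1-\rho)B_k$, we obtain

$$\mathbb E[\Lambda_k]\ge b+t-\mathbb E\gamma_i=cv-\mathbb E\gamma_i.$$

**Part (b).** If $g\ge c_1$, apply Statement 3 with $r=0$ and $q_j=\lambda$. Otherwise let $c=c^*$ and $b=b(c)$, and put

$$s=\min\{1,\ 1-c+b\},\qquad\sigma=\max\{1,\ b/c\}.$$

Then $\sigma\le\lambda$, $(1-s)(\sigma-1)=0$ and $b=c\sigma-(1-s)$. Equation (2) becomes

$$g+\ln(1/s)+c\ln(\theta/\sigma)=1.\tag{8}$$

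Let $n=(1-g)M$ and $n'=sn$. Rounding these to integers changes the totals below by $o(MB)$. Order the campaigns uniformly at random. A *retired* campaign has score zero for all later users. The input has three stages.

- **Stage 0.** There are $gMB$ users with score $\lambda$ for every campaign. Each campaign is the first choice of $gB$ of them, so the forecast is supported. The first $gM$ campaigns in the order then retire.
- **Stage 1.** For $m=n,n-1,\dots,n'+1$, there are $B$ users with score 1 for the $m$ remaining campaigns, after which the next campaign retires. This stage is empty unless $\sigma=1$.
- **Stage 2.** Take a grid $\sigma=w_0<\dots<w_\ell=\theta$ and an independent grid point $V$ with $\Pr[V\ge w_k]=\sigma/w_k$. For each $w_k\le V$ in increasing order, each of the $n'$ survivors receives $B$ exclusive users of score $w_k$.

An offline solution fills the first $gM$ campaigns in Stage 0. It gives each Stage 1 group to the campaign that retires next, and fills the survivors at score $V$. As the grid is refined, $\mathbb EV\to\sigma(1+\ln(\theta/\sigma))$. Thus, up to vanishing terms,

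$$\frac{\mathbb E[\mathrm{OPT}]}{MB}\ge g\lambda+(1-g)\Big[1-s+s\sigma\Big(1+\ln\frac\theta\sigma\Big)\Big].\tag{9}$$

Now fix a deterministic fractional algorithm. A unit that it would spend at level $w_k$ earns $w_k$ with probability $\sigma/w_k$. So Stage 2 earns in expectation at most $\sigma$ times the survivors' remaining budget.

Given the input so far, a campaign survives with probability $n'/M$ in Stage 0. In step $m$ of Stage 1, each remaining campaign survives with probability $n'/m$. After subtracting the loss in Stage 2, an allocated unit therefore contributes $\lambda-\sigma n'/M$ in Stage 0 and $1-\sigma n'/m$ in Stage 1. Both are non-negative, so

$$\mathbb E[\mathrm{ALG}]\le\sigma n'B+gMB\Big(\lambda-\frac{\sigma n'}M\Big)+B\sum_{m=n'+1}^n\Big(1-\frac{\sigma n'}m\Big).$$

Using (8), and again up to vanishing terms,

$$\frac{\mathbb E[\mathrm{ALG}]}{MB}\le g\lambda+(1-g)\Big[1-s+s\sigma c\ln\frac\theta\sigma\Big].\tag{10}$$

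Since $(1-c)g\lambda=(1-g)b$, the right side of (10) minus $c$ times the right side of (9) equals

$$(1-g)\big[b+(1-c)(1-s)-cs\sigma\big]=(1-g)\,c\,(\sigma-1)(1-s)=0.$$

Averaging over an algorithm's random choices extends the bound to randomised algorithms. □

### A.2 Proof of Statement 2

The bound $c^*\ge\min\{g,c_1\}$ holds by definition. Since $-\ln(1-F)>F$, Equation (1) gives $F<1/(1+L)\le c_1$. Hence $c^*>F$ when $g\ge c_1$. It also holds when $F\le g<c_1$, because then $c^*>g$.

If $0<g<F$, put $b_0=g(1-F)/(1-g)$. Then $b_0<F$ and $b_0\le b(F)$, so

$$g+W(F,b(F))\le g+W(F,b_0)=g+1+\ln(1-g)<1.$$

The root of (2) therefore exceeds $F$.

Algorithm 1 run with $g=0$ is $F$-robust, since every input supports that forecast. Run this version with probability $r/F$, and use the given forecast otherwise. This yields both guarantees.

Finally, $F\le1-1/e$ and $-\ln(1-x)/x$ is increasing, so (1) gives $1/F\le L+e/(e-1)$. Since $(1+2\theta)^2\ge9\theta$, we have $2A\ge L+\ln9>1/F$. □

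### A.3 Proof of Statement 3

Let $t$ increase through a finite positive grid that contains $1$ and all the points $1/q_j$ and $\theta/q_j$. At step $t$, each campaign with $1\le tq_j\le\theta$ receives $B_j$ exclusive users of score $tq_j$.

For real $t>0$, consider the prefix made of the steps up to $t$. Let $V(t)$ be the algorithm's expected value on it, and $O(t)$ its optimum. A unit of campaign $j$ spent at step $t$ earns $tq_j$, so it contributes exactly $q_j$ to $\int_0^\infty V(\tau)\tau^{-2}d\tau$. This integral is therefore at most $\sum_jB_jq_j$.

The input may stop after any step. Prefixes with $t\ge1$ support the forecast, because $q_j\ge\tilde\lambda_j$. Hence $V(t)\ge rO(t)$ for $t<1$, and $V(t)\ge cO(t)$ for $t\ge1$.

As the grid is refined, $O(t)\to\sum_{j:\,tq_j\ge1}B_j\min\{tq_j,\theta\}$. Integrating against $t^{-2}$ gives

$$\sum_jB_jq_j\Big[r\ln q_j+c\ln\frac\theta{q_j}+c\Big]\le\sum_jB_jq_j,$$

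which is the first claim. Next, write

$$f(q)=q\big(1-r(1+L)\big)-(c-r)\,q\Big(1+\ln\frac\theta q\Big).$$

Choosing the minimiser that defines $c_0$ gives $c\le c(r)$. An $r$-robust algorithm is also $r$-consistent, and taking $c=r$ gives $r\le1/(1+L)$. □

### A.4 Proof of Statement 4

All accounts and prices below take their final values. Put $\omega_j=e^{y_j/r}\in[1,q_j]$, with $\omega_j=1$ if $r=0$.

We use two properties of pouring mass $t$ of user $i$. First, nothing is allocated at a price above its score. Second, for every $k$, the user's surplus is at least $t(v_{ik}-P_k)^+$, where $P_k$ is the final value of the price used for $k$. Indeed, if $v_{ik}>P_k$, optimality forces the whole mass to be allocated at margins of at least $v_{ik}-P_k$.

**Robustness.** Assume $r>0$. Let $n^*$ be the largest index at which (4) is tight at the end, or $0$ if there is none. For this part of the analysis, charge users as follows:

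- for spending in $y_j$, the posted price;
- for spending in $m_j$ or $z_j$, $\mu$ times the posted price;
- for spending in $x_j$, $1$ per unit if $j\le n^*$, and $\mu$ per unit otherwise.

No charge exceeds the corresponding score. Let $\gamma_i$ be the total surplus of user $i$.

The $x$-charges of the campaigns $j\le n^*$ total $r\sum_{j\le n^*}B_j$. Redistribute them among these campaigns in proportion to their budgets. The $x$-revenue per unit of budget is then $\xi_j=r$ for $j\le n^*$, and $\xi_j=\mu x_j$ otherwise. In both cases $\xi_j\ge\mu x_j$, since $x_j\le h$. We have $\mathrm{ALG}=\sum_i\gamma_i+\sum_jB_j\Lambda_j$, where

$$\Lambda_j=\xi_j+r(\omega_j-1)+\mu q_jm_j+\mu c(\psi_j-q_j).$$

Fix a pair with $v_{ik}\ge1$. Step 3 gives user $i$ a surplus of at least $r(v_{ik}-\chi_k)^+$. We show that $\gamma_i+\Lambda_k\ge rv_{ik}$ in three cases.

*Case 1: $k$ is open, $x_k<h$ and $k>n^*$.* Campaign $k$ could always have taken more in Step 2. So the whole mass $1-r$ of user $i$ was allocated in Steps 1 and 2, and Step 2 used only indices at least $k$. Each unit of that mass has surplus at least $1-\mu$. These two steps therefore add at least $(1-r)(1-\mu)=r$ to $\gamma_i$. Since $k$ is open, $\chi_k=\omega_k$ and $\Lambda_k\ge r(\chi_k-1)$. Adding the three contributions gives the inequality.

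*Case 2: $k$ is open, and $x_k=h$ or $k\le n^*$.* Here $\xi_k=r$, so $\Lambda_k\ge r\omega_k=r\chi_k$, which suffices.

*Case 3: $k$ is closed.* We drop the index $k$. By (3),

$$m=K-x-r\ln\omega\ \ge\ (h-x)+(\kappa-h)+r\ln(q/\omega).$$

We also have:

- $\xi+\mu q(h-x)\ge\mu h=r$;
- $\mu q(\kappa-h)=(1-\mu)rq\ge(1-\mu)r(q-\omega)$;
- $\mu qr\ln(q/\omega)\ge\mu r(q-\omega)$.

Together these give $\xi+\mu qm\ge r+r(q-\omega)$. Since $\mu c\ge\mu\kappa\ge r$, we get $\Lambda\ge r\psi=r\chi$, which suffices.

Lemma 1 now gives $\mathrm{ALG}\ge r\,\mathrm{OPT}$.

**Inequality (5).** This time charge $1$ per unit for spending in $x_j$, and the posted price for all other spending. Since $\chi_k\le\psi_k$, Steps 1 and 3 together give $\gamma_i\ge(v_{ik}-\psi_k)^+$. Hence $\gamma_i+c\psi_k\ge cv_{ik}$.

The revenue of campaign $j$ per unit of budget is $x_j+r(\omega_j-1)+q_jm_j+c(\psi_j-q_j)$. Lemma 1 therefore gives

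$$\mathrm{ALG}-c\,\mathrm{OPT}\ge\sum_jB_jT_j,\qquad T_j=x_j+r(\omega_j-1)+q_j(m_j-c).$$

Fix a campaign, drop its index, and put $u=x+y+m$. Note that $f(q)=q(K-c-r\ln q)$, and that $\omega-q\ln\omega$ is decreasing on $[1,q]$. Thus

$$\begin{aligned}T&=q(u-c)-(q-1)x+r(\omega-1-q\ln\omega)\\&\ge f(q)+(q-1)(r-x)-q(K-u).\end{aligned}\tag{11}$$

For a closed campaign, $u=K$. For an open campaign, $u=Q/B$.

An open campaign satisfies a second bound. Its high price has equalled $q=\tilde\lambda$ throughout, while every campaign $k$ has had $\psi_k\ge\tilde\lambda_k$. So in Step 1 it received mass $1-r$ from each user whose first choice it is. Hence

$$m\ge(1-r)D/B\ge(1-r)G-(G-D/B)^+.$$

Using $T\ge q(m-c)$, the definition of $G$, and $rq\ge(q-1)(r-x)$, we obtain

$$T\ge f(q)+(q-1)(r-x)-q(G-D/B)^+.\tag{12}$$

Apply (11) to closed campaigns, and the better of (11) and (12) to open ones. This gives (5), provided that the middle terms have a non-negative sum. Setting $q_{M+1}=1$ and summing by parts,

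$$\sum_jB_j(q_j-1)(r-x_j)=\sum_{n=1}^M(q_n-q_{n+1})\sum_{j\le n}B_j(r-x_j)\ge0,$$

by the ordering of the prices and the pool constraints (4). □

### A.5 Proof of Statement 5

**(a)** Take $r=0$ and $c=c_0$. By the definition of $c_0$, the minimum of $\sum_jB_jf(q_j)$ over $q_j\in[\tilde\lambda_j,\theta]$ is zero. The derivative $f'(q)=1-c_0\ln(\theta/q)$ is increasing, so the minimum is attained at

$$q_j=\max\{\tilde\lambda_j,\ \theta e^{-1/c_0}\}.$$

For these prices $K_j\ge0$, with $K_j=0$ whenever $q_j>\tilde\lambda_j$. Also $G_j=K_j\le\tilde g_j$. Statement 4 gives consistency $c_0$, and Statement 3 shows that this is optimal.

For the trade-off, run the $F$-robust algorithm with probability $r(1+L)$, and the algorithm just constructed otherwise. The robustness is $\beta r$. The consistency is $\beta r+(1-r(1+L))c_0\ge\beta c(r)$, because $\beta\le1$. By (1), $1-\beta=-\ln(1-F)-F=O(F^2)=O(L^{-2})$.

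**(b)** The given $c$ solves $\sum_jB_jf(\tilde\lambda_j)=0$, and $c\le1$. The average of $K_j-r\ln\tilde\lambda_j$ with weights $B_j\tilde\lambda_j$ is therefore $c$, so (3) implies $c\ge\kappa$. Statement 4 applies, and its error term vanishes on supported inputs. Since $f$ is strictly decreasing in $c$, Statement 3 rules out any larger consistency.

Now let all coefficients equal $\lambda$, and let $r\le1/(L+3)$. Then

$$c=\frac{1-r\ln\lambda}{1+L-\ln\lambda}\ge\frac1{1+L}\ge\kappa,\tag{13}$$

which is (3) in this case. If $L\ge2$, then $c\ge r$ gives $(1-r)G_j\le1+r-rL\le1-r$, so $G_j\le1$.

**(c)** Since $gL\ge1-g\ge0$, continuity gives some $\ell\in[0,L]$ with $(g-r\ell)(L-\ell)=1-g$. Set $q_j=\tilde\lambda_j=e^\ell$ and $c=g-r\ell$. Then $K_j=g$ and $f(q_j)=0$. So (13) holds with $\lambda=e^\ell$, and (3) follows. Clearly also $c\ge g-rL$.

Compatibility gives $Q_j\ge K_jB_j$ for all $j$, so the error term in (5) vanishes. Statement 4 then gives both guarantees.

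Finally, if $\theta\ge4$, then $(1+2\theta)^2\ge e^3\theta$, so $1/(2A)\le1/(L+3)$. The last claim follows from $L/(2A)<1/2$ and $1/(1+L)>F$. □
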